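# The Hodges-Lehmann estimator in a location mixture model: When exactly is it asymptotically normal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hunter et al. (2007) extended the Hodges-Lehmann estimator to mixtures of $k$ translates of an unknown symmetric distribution $G$. For $k=2$, Balabdaoui (2017) proved asymptotic normality under smoothness, shape and fifth-moment assumptions. We give necessary and sufficient conditions on $G$, for any $k\ge2$ and any regular mixture parameter. For $k\le3$, regularity is just the identifiability condition of Hunter et al.

The estimator is consistent if and only if $\sqrt t\,(1-G(t))\to0$, and it is then $\sqrt n$-consistent. It has a nonsingular Gaussian limit at this rate if and only if, in addition, $G$ has a square integrable density. The bootstrap is then consistent, and the tail condition can be dropped by restricting the locations to a slowly growing interval. Finally, for two fixed locations and a square integrable density with full support and finite mean, we let the mixing probability $p_n$ vary. The normal approximation then holds if and only if $\sqrt n\,p_n(1-p_n)|1-2p_n|\to\infty$.

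## 1. Introduction

### 1.1. A brief overview

Let $X_1,\dots,X_n$ be independent observations from

$$F(x)=\sum_{j=1}^k p_j^0\,G(x-\mu_j^0),\tag{1.1}$$

where $k\ge2$ is known and $G$ is an unknown distribution symmetric about zero. We write $X_i=Z_i+\varepsilon_i$, where $\varepsilon_i\sim G$ is independent of $Z_i\sim\sum_jp_j^0\delta_{\mu_j^0}$. The true parameter $\theta^0$ belongs to

$$\Theta=\Big\{\theta=(p_1,\dots,p_{k-1},\mu_1,\dots,\mu_k):\ p_j\ge0,\ \ p_k:=1-\sum_{j<k}p_j\ge0,\ \ \mu_1\le\dots\le\mu_k\Big\}.$$

Bordes et al. (2006) and Hunter et al. (2007) studied identifiability and estimation in this model. Butucea and Vandekerkhove (2014) introduced an estimator based on characteristic functions, and proved its asymptotic normality for a compact parameter set and a density in a Sobolev class. Xiang et al. (2018) survey the subject.

Put $M_\theta(u)=\sum_jp_je^{iu\mu_j}$ and

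$$T_\theta(u)=\operatorname{Im}\{M_{\theta^0}(u)\overline{M_\theta(u)}\}=\sum_{a,b}p_a^0p_b\sin\big(u(\mu_a^0-\mu_b)\big).$$

We call an interior point $\theta^0$ of $\Theta$ *regular* if the following hold.

- **(R1)** The only $\theta\in\Theta$ with $T_\theta\equiv0$ is $\theta^0$.
- **(R2)** The functions $c_b(u)=\sum_ap_a^0\cos(u(\mu_a^0-\mu_b^0))$, $1\le b\le k$, are linearly independent.

Neither condition involves $G$. By Theorem 1 of Hunter et al. (2007), (R1) means that $\theta^0$ is identifiable for every symmetric $G$. For $k=2$, their Theorem 2 shows that it amounts to $p_1^0\ne1/2$. We shall see that (R2) follows from (R1) when $k\le3$.

### 1.2. The plug-in estimator

With $\mathbb F_n$ the empirical distribution function, let

$$\mathbb S_n(\theta)(t)=\sum_jp_j\{1-\mathbb F_n(\mu_j-t)-\mathbb F_n(\mu_j+t)\},\qquad \mathbb D_n(\theta)=\|\mathbb S_n(\theta)\|.$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. Replacing $\mathbb F_n$ by $F$ defines $S(\theta)$ and $\mathbb D(\theta)$.

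Hunter et al. (2007) estimate $\theta^0$ by minimizing $\mathbb D_n$. Throughout, $\widehat\theta_n=(\widehat p_n,\widehat\mu_n)$ is any measurable element of $\Theta$ such that

$$\mathbb D_n^2(\widehat\theta_n)\le\inf_\Theta\mathbb D_n^2+\eta_n,\tag{1.2}$$

where $\eta_n\ge0$ is deterministic and $n\eta_n\to0$. Exact minimizers are included.

### 1.3. Problem, results and limitations

Theorem 4 of Hunter et al. (2007) derives a Gaussian limit from a finite mean and unverified conditions on a V-process. The closest earlier result is Theorem 2.7 of Balabdaoui (2017), which to our knowledge is the best available for this estimator. It treats $k=2$. Its assumptions on the density $g$ include that $g$ and $g'$ are bounded and have finitely many intervals of monotonicity, that $\int g^{1/2}<\infty$, and that $\int|t|^5g(t)dt<\infty$.

We replace these assumptions by the following two.

- **(C1)** $\sqrt t\,(1-G(t))\to0$ as $t\to\infty$.
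- **(C2)** $G$ has a density $g\in L^2(\mathbb R)$.

At every regular parameter, (C1) and (C2) together are necessary and sufficient for a nonsingular Gaussian limit at rate $\sqrt n$. Condition (C2) is familiar from the variance $\{12(\int g^2)^2\}^{-1}$ of the estimator of Hodges and Lehmann (1963). Condition (C1) has no counterpart with one component. It appears because two distant components can halve the one-component value of $\mathbb D_n^2$. This identity occurs in the existence proof of Balabdaoui (2017), and we use it to prove inconsistency.

The proofs draw on several known ideas. The Hoeffding decomposition of the criterion was used by Hunter et al. (2007). The Fourier description of symmetry goes back to Feuerverger and Mureika (1977) and was applied to this model by Butucea and Vandekerkhove (2014). Differentiation in norm is standard for minimum distance estimators (Pollard, 1980). Our truncation is that of the Kolmogorov–Feller weak law.

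Balabdaoui (2017) also observed numerically that the asymptotic variances become very large for extreme mixing probabilities and for close locations. Section 3 quantifies the first effect for $k=2$ and square integrable densities with full support and finite mean. We do not treat merging locations or semiparametric efficiency. For $k\ge4$, regularity remains a hypothesis on $\theta^0$.

### 1.4. Organization of the paper

Section 2 gives the results for a fixed parameter. Section 3 contains examples and the result for varying mixing probabilities. All proofs are in Section 4.

## 2. Asymptotics of the Hodges-Lehmann estimator

We first record when (R2) is automatic.

**Proposition 2.1.** *For an interior point $\theta^0$, (R1) implies (R2) if $k\le3$, or if the differences $\mu_b^0-\mu_a^0$, $a<b$, are all distinct.*

In the rest of this section, $\theta^0$ is fixed and regular. Only symmetry is assumed of $G$, unless stated otherwise.

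### 2.1. Characterizing the $\sqrt n$-rate of convergence

The parametric rate can fail only through very distant fitted locations.

**Proposition 2.2.** *Let $\widetilde\theta_n\in\Theta$ satisfy $|\widetilde\theta_n|=o_p(\sqrt n)$ and $\mathbb D_n^2(\widetilde\theta_n)\le\mathbb D_n^2(\theta^0)+o_p(1/n)$. Then $|\widetilde\theta_n-\theta^0|$ and $\mathbb D(\widetilde\theta_n)$ are both $O_p(n^{-1/2})$.*

**Theorem 2.3.** *The following are equivalent:*

1. *Condition (C1) holds.*
2. *$\widehat\theta_n\to_p\theta^0$.*
3. *$|\widehat\theta_n|=o_p(\sqrt n)$.*
4. *$\sqrt n(\widehat\theta_n-\theta^0)=O_p(1)$.*

*Moreover, $\widehat\theta_n\to\theta^0$ almost surely if $E|\varepsilon_1|^{1/2}<\infty$. Otherwise, the sequence $\widehat\theta_n$ is almost surely unbounded.*

The last assertion replaces the finite mean in the strong consistency theorem of Hunter et al. (2007) by the exact moment condition.

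### 2.2. Characterizing the asymptotic distribution

Under (C2), let $f$ be the density of $F$ and put

$$\alpha_j(t)=1-F(\mu_j^0-t)-F(\mu_j^0+t),\qquad\beta_j(t)=f(\mu_j^0-t)+f(\mu_j^0+t),$$

$$\dot S=(\alpha_1-\alpha_k,\dots,\alpha_{k-1}-\alpha_k,\,-p_1^0\beta_1,\dots,-p_k^0\beta_k)^T.$$

Define

$$\mathbb A=\int\dot S\dot S^Tdt,\qquad\psi(x)=2\sum_jp_j^0\int_0^{x-\mu_j^0}\dot S(t)dt,\qquad\Gamma=E[\psi(X_1)\psi(X_1)^T].$$

The next theorem is our main result.

**Theorem 2.4.** *Let $\theta^0$ be regular. Then $\sqrt n(\widehat\theta_n-\theta^0)$ converges in distribution to a nonsingular Gaussian law if and only if (C1) and (C2) hold. In that case $\psi$ is bounded, $E\psi(X_1)=0$, both $\mathbb A$ and $\Gamma$ are positive definite, and*

$$\sqrt n(\widehat\theta_n-\theta^0)=-\frac1{\sqrt n}\sum_{i=1}^n\mathbb A^{-1}\psi(X_i)+o_p(1)\ \to_d\ \mathcal N(0,\Sigma),\qquad\Sigma=\mathbb A^{-1}\Gamma\mathbb A^{-1}.\tag{2.1}$$

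For $k=2$, this is the limit found by Balabdaoui (2017), up to the order of the coordinates.

The first $k-1$ coordinates of $\dot S$ and $\psi$ make sense without a density. So do the corresponding blocks $\mathbb A_{pp}$ and $\Gamma_{pp}$. They appear when (C2) fails.

**Proposition 2.5.** *Suppose that (C1) holds and (C2) fails. Then all weak limit points of $\sqrt n(\widehat\theta_n-\theta^0)$ are concentrated on a proper linear subspace.*

*Suppose in addition that $G$ is not absolutely continuous, or that its density is square integrable outside a bounded interval. Then*

$$\sqrt n(\widehat\mu_n-\mu^0)\to_p0,\qquad\sqrt n(\widehat p_n-p^0)\to_d\mathcal N(0,\mathbb A_{pp}^{-1}\Gamma_{pp}\mathbb A_{pp}^{-1}).$$

### 2.3. Some comments on inference

A small change to the estimator removes the tail condition. Let $a_n\le b_n$ be statistics that are $o_p(\sqrt n)$, with $a_n\to_p-\infty$ and $b_n\to_p\infty$. Under (C2), one choice is the sample median plus or minus $n^{1/3}$ interquartile ranges. Let $\check\theta_n$ be a measurable minimizer of $\mathbb D_n$ over the compact set

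$$\Theta_n=\{\theta\in\Theta:a_n\le\mu_1,\ \mu_k\le b_n\}.$$

**Theorem 2.6.** *Under (C2) alone, (2.1) holds for $\check\theta_n$, with $\Sigma$ positive definite.*

Hunter et al. (2007) recommend the bootstrap. Let $\widehat\theta_n^*$ and $\check\theta_n^*$ be computed from $n$ draws with replacement from the sample, keeping the same $\Theta_n$.

**Theorem 2.7.** *Let $\Phi_\Sigma$ be the distribution function of $\mathcal N(0,\Sigma)$. Under (C1) and (C2),*

$$\sup_x\Big|P\big(\sqrt n(\widehat\theta_n^*-\widehat\theta_n)\le x\mid X_1,\dots,X_n\big)-\Phi_\Sigma(x)\Big|\to_p0.$$

*Under (C2) alone, the same holds for $\sqrt n(\check\theta_n^*-\check\theta_n)$.*

Asymptotic confidence intervals therefore require no density estimation.

## 3. Limitations of the asymptotic normality: Tails, peaks and mixing probabilities

The following examples concern a fixed regular parameter.

- For Student's distribution with $\nu$ degrees of freedom, (2.1) holds if $\nu>1/2$, and $\widehat\theta_n$ is inconsistent if $\nu\le1/2$. A fifth moment would require $\nu>5$. Symmetric stable laws have the same threshold $1/2$ for their index.
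- For $g(t)\propto|t|^{b-1}e^{-|t|}$, the limit is nonsingular if $b>1/2$. If $0<b\le1/2$, the locations are estimated with error $o_p(n^{-1/2})$.
- If $g$ is bounded and $1-G(t)\sim1/(\sqrt t\log t)$, then $\widehat\theta_n$ is asymptotically normal but almost surely unbounded.

Now take $k=2$ and fix $\mu_1^0<\mu_2^0$. Write $p=p_1^0$, $q=1-p$ and $\rho(p)=pq|p-q|$. Let $\Sigma(p)$ be the covariance matrix in (2.1).

**Theorem 3.1.** *Suppose that $G$ satisfies (C2), has support $\mathbb R$ and has a finite mean. Uniformly in $p\in(0,1)\setminus\{1/2\}$,*

$$\Sigma_{11}(p)\asymp1,\qquad\Sigma_{22}(p)\asymp\frac1{p^2(p-q)^2},\qquad\Sigma_{33}(p)\asymp\frac1{q^2(p-q)^2}.$$

*If the $n$th sample has parameter $\theta_n^0=(p_n,\mu_1^0,\mu_2^0)$, with $p_n\in(0,1)\setminus\{1/2\}$, then*

$$\sqrt n\,\Sigma(p_n)^{-1/2}(\widehat\theta_n-\theta_n^0)\to_d\mathcal N(0,\mathrm{Id})\quad\Longleftrightarrow\quad\sqrt n\,\rho(p_n)\to\infty.$$

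This applies to the Gaussian and Laplace examples of Balabdaoui (2017). The normal approximation holds exactly when the distance from $p_n$ to $\{0,1/2,1\}$ is of larger order than $n^{-1/2}$.

## 4. Proofs

### 4.1. Properties of the criterion

To cover the bootstrap, we allow $\mathbb F_n=n^{-1}\sum_iW_i1_{[X_i,\infty)}$. Either all $W_i=1$, or $(W_i)$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data. In both cases $\sum W_i=n$ and $E\sum W_i^2\le2n$.

Put $\nu_n=\mathbb F_n-F$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the sample and conditionally to the resample, gives $\|\nu_n\|_\infty=O_p(n^{-1/2})$ uniformly in $F$.

Let $e_w(t)=\operatorname{sgn}(w)1\{|t|<|w|\}$. Direct calculation gives

$$\langle e_w,e_v\rangle=|w+v|-|w-v|,\qquad\|e_w\|^2=2|w|,\qquad\|e_w-e_v\|^2\le4|w-v|.\tag{4.1}$$

Put $m_\theta(x)=\sum_jp_je_{x-\mu_j}$ and $\gamma_c(t)=G(t+c)-G(t-c)$. By symmetry, $\gamma_c=Ee_{\varepsilon_1+c}$ almost everywhere. Hence, almost everywhere,

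$$\mathbb S_n(\theta)=\frac1n\sum_iW_im_\theta(X_i),\qquad S(\theta)=\sum_{a,b}p_a^0p_b\gamma_{\mu_a^0-\mu_b}.\tag{4.2}$$

These are even functions in $L^1\cap L^2$. Since $\gamma_{-c}=-\gamma_c$ and $\|\gamma_c-\gamma_{c'}\|_1=2|c-c'|$,

$$S(\theta^0)=0,\qquad\|S(\theta)\|_1\le C|\theta-\theta^0|.\tag{4.3}$$

We also have $\mathbb D_n^2(\theta)=\iint K_\theta\,d\mathbb F_nd\mathbb F_n$, where

$$K_\theta(x,y)=\sum_{a,b}p_ap_b\big(|x+y-\mu_a-\mu_b|-|x-y-\mu_a+\mu_b|\big).\tag{4.4}$$

Let $\mathbb N_n(\theta)=\mathbb S_n(\theta)-S(\theta)$, so that $\|\mathbb N_n(\theta)\|_\infty\le2\|\nu_n\|_\infty$. With $R_n(\theta)=\|\mathbb N_n(\theta)\|^2-\|\mathbb N_n(\theta^0)\|^2$,

$$\mathbb D_n^2(\theta)-\mathbb D_n^2(\theta^0)=\mathbb D^2(\theta)+2\langle S(\theta),\mathbb N_n(\theta)\rangle+R_n(\theta).\tag{4.5}$$

**Lemma 4.1.** *For every symmetric $G$, every $\theta^0\in\Theta$ and every $\delta>0$,*

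$$E\sup_{|\theta-\theta^0|\le\delta}|R_n(\theta)|\le C\delta/n,$$

*where $C$ depends only on $k$ and an upper bound for $|\theta^0|$. In particular, $nR_n(\widetilde\theta_n)\to_p0$ whenever $\widetilde\theta_n-\theta^0\to_p0$.*

*Proof.* First restrict the integrals defining $R_n$ to $|t|\le\tau$. The kernel

$$\int_{-\tau}^\tau e_we_v\,dt=2\operatorname{sgn}(wv)\min(|w|,|v|,\tau)$$

is bounded and is 2-Lipschitz in each variable. Thus the truncated version of $K_\theta-K_{\theta^0}$ is bounded uniformly in $x,y,\tau$. Fubini's theorem, followed by dominated convergence as $\tau\to\infty$, gives $R_n(\theta)=\iint(K_\theta-K_{\theta^0})d\nu_nd\nu_n$.

Define

$$U_n^\pm(v)=\iint\operatorname{sgn}\big(v-(x\pm y)\big)d\nu_n(x)d\nu_n(y),\qquad H_n^\pm(c)=\int_0^cU_n^\pm(v)dv.$$

Then $R_n(\theta)=Q_n(\theta)-Q_n(\theta^0)$, where

$$Q_n(\theta)=\sum_{a,b}p_ap_b\{H_n^+(\mu_a+\mu_b)-H_n^-(\mu_a-\mu_b)\}.$$

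For fixed $v$, we have $U_n^\pm(v)=n^{-2}\sum_{i,j}W_iW_j\ell(X_i,X_j)$, where $|\ell|\le4$ and $\ell$ is centered in each argument. The diagonal contributes at most $4n^{-2}\sum W_i^2$ in absolute value. Given the weights, the other terms have total second moment at most $32n^{-4}(\sum W_i^2)^2$. Hence $E|U_n^\pm(v)|\le20/n$.

When $|\theta-\theta^0|\le\delta$, each argument $\mu_a\pm\mu_b$ stays in a fixed interval of length $4\delta$. The oscillation of $H_n^\pm$ there is at most the integral of $|U_n^\pm|$, whose mean is at most $80\delta/n$. Finally, $|p_ap_b-p_a^0p_b^0|\le C\delta$ and $E|H_n^\pm(\mu_a^0\pm\mu_b^0)|\le C/n$. Summing proves the bound, and Markov's inequality gives the last assertion. □

Let $\phi$ and $\varphi_n$ be the characteristic functions of $G$ and $\mathbb F_n$. The Fourier transforms of $e_c$ and $\gamma_c$ are $2\sin(cu)/u$ and $2\phi(u)\sin(cu)/u$. By Plancherel's identity,

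$$\mathbb D^2(\theta)=\frac2\pi\int\frac{\phi^2T_\theta^2}{u^2}du,\qquad\mathbb D_n^2(\theta)=\frac2\pi\int\frac{\{\operatorname{Im}(\varphi_n\overline{M_\theta})\}^2}{u^2}du.\tag{4.6}$$

Fix $u_0\in(0,1/2]$ such that $\phi\ge1/2$ on $I=[-u_0,u_0]$, and write $\|\cdot\|_I$ for the norm of $L^2(I)$. For all $\theta\in\Theta$,

$$\|T_\theta\|_I\le2\mathbb D(\theta),\qquad\|T_\theta\|_I\le2\mathbb D_n(\theta)+2\|\varphi_n-\phi M_{\theta^0}\|_I.\tag{4.7}$$

Moreover, $E\|\varphi_n-\phi M_{\theta^0}\|_I^2\le2/n$.

For $v=(r,h)\in\mathbb R^{k-1}\times\mathbb R^k$, put $r_k=-\sum_{j<k}r_j$ and $C_h=\sum_bp_b^0h_bc_b$. The derivative of $T_\theta$ at $\theta^0$ in direction $v$ is

$$\dot T_v(u)=\sum_{a,b}p_a^0r_b\sin\big(u(\mu_a^0-\mu_b^0)\big)-uC_h(u).\tag{4.8}$$

*Proof of Proposition 2.1.* Dropping the superscripts,

$$C_h(u)=\sum_bp_b^2h_b+\sum_{a<b}p_ap_b(h_a+h_b)\cos\big(u(\mu_b-\mu_a)\big).$$

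Suppose that $C_h\equiv0$. If $k=2$, then $h_2=-h_1$ and $(p_1^2-p_2^2)h_1=0$, so $h=0$. If $k\ge3$ and the differences are distinct, then $h_a+h_b=0$ for all $a<b$, and again $h=0$.

There remains the case of three locations with equal spacing $d$. Here $h_3=-h_1$ and

$$(p_1-p_3)h_1+(p_1+p_3)h_2=0,\qquad(p_1^2-p_3^2)h_1+p_2^2h_2=0.$$

The determinant is $(p_1-p_3)(2p_2-1)$. If $p_1=p_3$, the mixing law $\delta_{\mu_2}$ gives $T\equiv0$. If $p_2=1/2$, so does $2p_1\delta_{\mu_2-d/2}+2p_3\delta_{\mu_2+d/2}$. Both cases are excluded by (R1), so $h=0$. □

**Lemma 4.2.** *If $\theta^0$ is regular, there is $c>0$ such that $\|T_\theta\|_I\ge c\min(1,|\theta-\theta^0|)$ on $\Theta$.*

*Proof.* Suppose that $\dot T_v=0$ on $I$. The functions $u^me^{i\lambda u}$ are linearly independent, so both terms of (4.8) vanish identically. Condition (R2) gives $h=0$. Then $T_{\theta^0+tv}=t\dot T_v\equiv0$ for small $t$, and (R1) gives $r=0$. The derivative is therefore injective, which proves the bound near $\theta^0$.

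It remains to show that $\|T_{\theta_m}\|_I\to0$ implies $\theta_m\to\theta^0$. Along a subsequence of any given subsequence, the weights converge to limits $p_j$, and the indices split into classes $J_0,\dots,J_N$ as follows.

- For $j\in J_0$, which may be empty, $\mu_{j,m}\to d_j\in\mathbb R$.
- For $j\in J_l$ with $l\ge1$, $\mu_{j,m}=\sigma_j\lambda_{l,m}+d_j+o(1)$, where $\sigma_j=\pm1$.
- We have $\lambda_{l,m}\to\infty$, and $|\lambda_{l,m}-\lambda_{l',m}|\to\infty$ for $l\ne l'$.

Put $w_j(u)=p_jM_{\theta^0}(u)e^{-iud_j}$ and

$$P_0=\sum_{j\in J_0}w_j,\qquad P_l=\sum_{j\in J_l,\,\sigma_j=1}w_j-\sum_{j\in J_l,\,\sigma_j=-1}\overline{w_j}.$$

Uniformly on $I$, $T_{\theta_m}=\operatorname{Im}(P_0+\sum_{l\ge1}P_le^{-iu\lambda_{l,m}})+o(1)$. By the Riemann–Lebesgue lemma,

$$\|T_{\theta_m}\|_I^2\to\|\operatorname{Im}P_0\|_I^2+\tfrac12\sum_{l\ge1}\|P_l\|_I^2.$$

Thus $\operatorname{Im}P_0$ and $P_1,\dots,P_N$ vanish on $I$, and hence on $\mathbb R$ by analyticity. For every real $\lambda$, the mixing law

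$$\sum_{j\in J_0}p_j\delta_{d_j}+\sum_{j\notin J_0}p_j\delta_{d_j+\sigma_j\lambda}$$

then gives $T\equiv0$. By (R1), it is the true mixing law. Taking $\lambda$ large shows that $p_j=0$ outside $J_0$. The true law has $k$ atoms, so $J_0$ contains every index and $\theta_m\to\theta^0$. □

### 4.2. Proofs of the $\sqrt n$-rate of convergence

*Proof of Proposition 2.2.* By (4.3) and (4.5),

$$\mathbb D^2(\widetilde\theta_n)\le O_p(n^{-1/2})|\widetilde\theta_n-\theta^0|+|R_n(\widetilde\theta_n)|+o_p(1/n).$$

Lemma 4.1 with $\delta=\sqrt n$ shows that the right side is $o_p(1)$. Lemma 4.2 and (4.7) give consistency. Applying both lemmas again yields

$$\mathbb D^2(\widetilde\theta_n)\le O_p(n^{-1/2})\mathbb D(\widetilde\theta_n)+o_p(1/n).$$

Hence $\mathbb D(\widetilde\theta_n)=O_p(n^{-1/2})$, and Lemma 4.2 gives the same bound for $|\widetilde\theta_n-\theta^0|$. This proof allows either choice of weights. □

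*Proof of Theorem 2.3.* Statements 2, 3 and 4 are equivalent by Proposition 2.2. By (1.2) and (4.7),

$$\|T_{\widehat\theta_n}\|_I\le2\mathbb D_n(\theta^0)+2\sqrt{\eta_n}+2\|\varphi_n-\phi M_{\theta^0}\|_I.\tag{4.9}$$

*Sufficiency of (C1).* We again allow either choice of weights. Let $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le n^2\}$. By (C1), $\varepsilon_i'=\varepsilon_i$ for all $i\le n$ with probability tending to one. The truncated errors are symmetric, so $Y_i=m_{\theta^0}(Z_i+\varepsilon_i')$ has mean zero in $L^2$. By (4.1),

$$E\Big\|\frac1n\sum_iW_iY_i\Big\|^2\le\frac4n\Big(\mu_k^0-\mu_1^0+\int_0^{n^2}P(|\varepsilon_1|>t)dt\Big)\to0.$$

Thus $\mathbb D_n(\theta^0)\to_p0$. Consistency follows from (4.9) and Lemma 4.2.

*Necessity of (C1).* For the rest of the proof, all weights equal one. Let $\mathcal E_n=\|n^{-1}\sum_ie_{\varepsilon_i}\|$ and take $L>\max_j|\mu_j^0|$. By (4.1),

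$$|\mathbb D_n(\theta)-\mathcal E_n|\le3\sqrt L\qquad\text{whenever }\max_j|\mu_j|\le L.$$

For the mixing law $(\delta_{-\lambda}+\delta_\lambda)/2$ with $\lambda\ge\max_i|X_i|$, the kernel (4.4) equals $(|x+y|-|x-y|)/2$ on the sample. This is half its value for the mixing law $\delta_0$. Therefore

$$\inf_\Theta\mathbb D_n\le(\mathcal E_n+3\sqrt L)/\sqrt2.$$

Combining these two bounds with (1.2) gives

$$\max_j|\widehat\mu_{j,n}|\le L\quad\Longrightarrow\quad\mathcal E_n\le18\sqrt L+4\sqrt{\eta_n}.\tag{4.10}$$

Consistency thus implies $P(\mathcal E_n>a)\to0$ for some $a>0$.

For independent symmetric vectors in a separable Banach space, Lévy's inequality states that $P(\max_i\|Y_i\|>x)\le2P(\|\sum_iY_i\|>x)$ (Ledoux and Talagrand, 1991, Proposition 2.3). Applied to $e_{\varepsilon_i}$, it gives $P(\max_{i\le n}|\varepsilon_i|>a^2n^2/2)\to0$. Hence $nP(|\varepsilon_1|>a^2n^2/2)\to0$, and (C1) follows by monotonicity.

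*Almost sure behavior.* Averages of i.i.d. vectors with integrable norm in a separable Banach space converge almost surely to their mean (Ledoux and Talagrand, 1991, Corollary 7.10). If $E|\varepsilon_1|^{1/2}<\infty$, this applies to $m_{\theta^0}(X_i)$ in $L^2(\mathbb R)$ and to $e^{iuX_i}$ in $L^2(I)$. The right side of (4.9) then tends to zero almost surely, and Lemma 4.2 applies.

If $E|\varepsilon_1|^{1/2}=\infty$, the Borel–Cantelli lemma gives $\limsup\|e_{\varepsilon_n}\|/n=\infty$ almost surely. Since $\|e_{\varepsilon_n}\|/n\le\mathcal E_n+\mathcal E_{n-1}$, the sequence $\mathcal E_n$ is unbounded. By (4.10), so is $\widehat\theta_n$. □

### 4.3. Proofs of the asymptotic distribution

In the next lemma, the true parameter $\theta^0$ may vary with $n$ in a bounded set.

**Lemma 4.3.** *Let $B_n$ be nonrandom invertible matrices, and let $\zeta$ be a fixed vector of linearly independent even functions in $L^1\cap L^2$. Suppose that, with $z=B_n(\theta-\theta^0)$,*

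$$\|S(\theta)-z^T\zeta\|_1+\|S(\theta)-z^T\zeta\|=o(|z|)\quad\text{as }|\theta-\theta^0|\to0,\tag{4.11}$$

*uniformly in $n$. Put*

$$A=\int\zeta\zeta^Tdt,\qquad V_n=\sqrt n\langle\zeta,\mathbb S_n(\theta^0)\rangle,\qquad\bar\theta_n=\theta^0-n^{-1/2}B_n^{-1}A^{-1}V_n.$$

*Then $V_n=O_p(1)$. Assume further that $\bar\theta_n-\theta^0\to_p0$ and $P(\bar\theta_n\in\Theta)\to1$. If $\widetilde\theta_n\in\Theta$ satisfies $\widetilde\theta_n-\theta^0\to_p0$ and $\mathbb D_n^2(\widetilde\theta_n)\le\mathbb D_n^2(\bar\theta_n)+o_p(1/n)$, then*

$$\sqrt nB_n(\widetilde\theta_n-\theta^0)=-A^{-1}V_n+o_p(1).$$

*Proof.* Since $\zeta$ is even,

$$\langle\zeta,\mathbb N_n(\theta)\rangle=-2\int\sum_jp_j\zeta(x-\mu_j)\nu_n(x)dx.$$

As $\mathbb S_n(\theta^0)=\mathbb N_n(\theta^0)$, this gives $V_n=O_p(1)$. Translation is continuous in $L^1$, so it also gives $\sqrt n\langle\zeta,\mathbb N_n(\widetilde\theta_n)\rangle=V_n+o_p(1)$.

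Let $\widetilde z=\sqrt nB_n(\widetilde\theta_n-\theta^0)$. In (4.5), use the $L^2$ part of (4.11) for the first term, its $L^1$ part for the second, and Lemma 4.1 for the third. We obtain

$$n\{\mathbb D_n^2(\widetilde\theta_n)-\mathbb D_n^2(\theta^0)\}=\widetilde z^TA\widetilde z+2\widetilde z^TV_n+o_p(1+|\widetilde z|^2).$$

The same expansion holds at $\bar\theta_n$, with $\bar z=-A^{-1}V_n=O_p(1)$. Subtracting gives

$$(\widetilde z-\bar z)^TA(\widetilde z-\bar z)\le o_p(1+|\widetilde z-\bar z|^2).$$

The claim follows because $A$ is positive definite. □

Note that $V_n=n^{-1/2}\sum_iW_i\psi_\zeta(X_i)$, where

$$\psi_\zeta(x)=\langle\zeta,m_{\theta^0}(x)\rangle=2\sum_jp_j^0\int_0^{x-\mu_j^0}\zeta(t)dt.\tag{4.12}$$

This function is bounded uniformly in $\theta^0$. It is centered, by Fubini's theorem and $S(\theta^0)=0$.

*Proof of sufficiency in Theorem 2.4.* Under (C2), the map $c\mapsto\gamma_c$ is continuously differentiable into $L^1\cap L^2$, with derivative $\gamma_c'=g(\cdot+c)+g(\cdot-c)$. By (4.2), condition (4.11) holds with $B_n=\mathrm{Id}$ and $\zeta=\dot S$.

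Lemma 4.2 and (4.7) give $\|v^T\dot S\|\ge c|v|/2$, so $\mathbb A$ is positive definite. The point $\theta^0$ is interior, and $\widehat\theta_n$ is consistent by Theorem 2.3. Lemma 4.3 and the central limit theorem now yield (2.1).

Suppose that $v^T\Gamma v=0$, and put $y=v^T\dot S$ and $\chi=v^T\psi$. The absolutely continuous function $\chi$ vanishes almost everywhere on $\{f>0\}$. Hence so does its derivative $\chi'=2\sum_ap_a^0y(\cdot-\mu_a^0)$. Since $p_b^0g(\cdot-\mu_b^0)\le f$, for each $b$ we have

$$0=E\chi(\varepsilon_1+\mu_b^0)=\sum_ap_a^0\langle y,\gamma_{\mu_b^0-\mu_a^0}\rangle=-\langle y,\alpha_b\rangle,$$

$$0=E\chi'(\varepsilon_1+\mu_b^0)=2\int y(t)f(\mu_b^0-t)dt=\langle y,\beta_b\rangle.$$

But $y$ is a linear combination of the $\alpha_b$ and $\beta_b$. Thus $y=0$ and $v=0$, so $\Gamma$ is positive definite. □

*Proof of Theorems 2.6 and 2.7.* The preceding proof used (C1) only for consistency. With probability tending to one, $\Theta_n$ contains $\theta^0$ and $\bar\theta_n$. Proposition 2.2 therefore makes $\check\theta_n$ consistent, and Lemma 4.3 proves Theorem 2.6.

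Both consistency arguments and Lemma 4.3 allow multinomial weights. Subtracting the expansions for the two choices of weights gives

$$\sqrt n(\widehat\theta_n^*-\widehat\theta_n)=-n^{-1/2}\sum_i(W_i-1)\mathbb A^{-1}\psi(X_i)+o_p(1),$$

and likewise for the restricted estimator. By Markov's inequality, the conditional probability that the remainder exceeds any fixed level tends to zero in probability. Given the data, the leading term is a normalized sum of $n$ i.i.d. bounded centered vectors, whose covariance tends to $\Sigma$ almost surely. Lindeberg's theorem and the continuity of $\Phi_\Sigma$ finish the proof. □

*Proof of Proposition 2.5.* By Theorem 2.3 and Proposition 2.2, both $\xi_n=\sqrt n(\widehat\theta_n-\theta^0)$ and $n\mathbb D^2(\widehat\theta_n)$ are tight. For $U>1$, let

$$\mathcal J_U(v)=\frac2\pi\int_1^U\frac{\phi^2\dot T_v^2}{u^2}du.$$

Formula (4.6) and a Taylor expansion on $[1,U]$ give $n\mathbb D^2(\widehat\theta_n)\ge\mathcal J_U(\xi_n)+o_p(1)$. By the portmanteau theorem, any weak limit point $\xi$ satisfies

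$$P(\mathcal J_U(\xi)>L+1)\le\limsup_nP(n\mathbb D^2(\widehat\theta_n)>L).$$

Letting $U\to\infty$ and then $L\to\infty$ shows that $\mathcal J_\infty(\xi)<\infty$ almost surely. The first term of (4.8) is bounded. Hence the location part of $\xi$ lies in the linear space

$$\mathcal H=\{h\in\mathbb R^k:\phi C_h\in L^2\}.$$

For $h=(1,\dots,1)$, the function $\phi C_h=\phi|M_{\theta^0}|^2$ is the characteristic function of $\varepsilon_1+Z_1-Z_2$. As a measure, this law is at least $\sum_j(p_j^0)^2$ times $G$. If it had an $L^2$ density, so would $G$. Thus $\mathcal H$ is a proper subspace.

For the second assertion, suppose that $0\ne h\in\mathcal H$. By (R2), $C_h$ is the Fourier transform of a nonzero signed measure $\tau=\sum_{l=1}^m\tau_l\delta_{d_l}$, with $d_1<\dots<d_m$ and all $\tau_l\ne0$. The measure $G\star\tau$ has an $L^2$ density, so the singular part $G_s$ of $G$ satisfies $G_s\star\tau=0$. The zeros of $C_h$ are isolated, and therefore $G_s=0$.

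It follows that $\tau_1g+\sum_{l>1}\tau_lg(\cdot-(d_l-d_1))\in L^2$. If $m=1$, this contradicts the failure of (C2). If $m>1$, it shows that square integrability of $g$ on $(-\infty,x)$ extends to $(-\infty,x+d_2-d_1)$. Starting in the left tail, iterating, and using symmetry gives $g\in L^2$, again a contradiction. Hence $\mathcal H=\{0\}$ and $\sqrt n(\widehat\mu_n-\mu^0)\to_p0$.

By (4.4), replacing $\widehat\mu_n$ by $\mu^0$ changes $\mathbb D_n^2(p,\widehat\mu_n)-\mathbb D_n^2(p',\widehat\mu_n)$ by at most $C|p-p'||\widehat\mu_n-\mu^0|$. For any admissible $p'=p^0+O_p(n^{-1/2})$, we thus have

$$\mathbb D_n^2(\widehat p_n,\mu^0)\le\mathbb D_n^2(p',\mu^0)+o_p(1/n).$$

Now $S(p,\mu^0)=\sum_{j<k}(p_j-p_j^0)(\alpha_j-\alpha_k)$ exactly, and these $k-1$ functions are linearly independent by Lemma 4.2 and (4.7). The proof of Lemma 4.3, with only $p$ varying, gives the limit of $\widehat p_n$. □

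*Proof of necessity in Theorem 2.4.* Weak convergence implies (C1), by Theorem 2.3. If (C2) failed, Proposition 2.5 would make the limit singular. □

### 4.4. Proofs for varying mixing probabilities

Let $k=2$ and $s=\mu_2^0-\mu_1^0$. We need a separation bound that is uniform in the mixing probability.

We use the Turán–Nazarov inequality (Nazarov, 1993). If $P(u)=\sum_{l=1}^ma_le^{i\lambda_lu}$ with real $\lambda_l$, and $J'$ is a subset of positive measure of a bounded interval $J$, then

$$\sup_J|P|\le(C|J|/|J'|)^{m-1}\sup_{J'}|P|,$$

where $C$ is an absolute constant.

**Lemma 4.4.** *Fix $\mu_1^0<\mu_2^0$. For each $\delta>0$ there is $c_\delta>0$ such that $\|T_\theta\|_I\ge c_\delta\rho(p_1^0)$ whenever $p_1^0\in(0,1)\setminus\{1/2\}$ and $|\theta-\theta^0|\ge\delta$.*

*Proof.* Take a sequence of pairs $(\theta^0,\theta)$ with $\|T_\theta\|_I=o(\rho)$, where $\rho=\rho(p_1^0)$. It suffices to show that $\theta-\theta^0\to0$ along a subsequence. Let $Z$ and $Y$ be independent, with the mixing laws of $\theta^0$ and $\theta$.

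By Chebyshev's inequality, $|T_\theta|\le u_0^{-1/2}\|T_\theta\|_I$ on a subset of $I$ of measure at least $u_0$. Since $T_\theta$ has at most eight exponential terms, the Turán–Nazarov inequality gives $|T_\theta(u)|\le C(1+|u|)^7\|T_\theta\|_I$ on $\mathbb R$. The characteristic functions of $Z-Y$ and $Y-Z$ differ by $2iT_\theta$. Fourier inversion therefore gives, for each smooth compactly supported $\chi$,

$$\sup_y|E\chi(Z-Y-y)-E\chi(Y-Z-y)|=o(\rho).\tag{4.13}$$

With $d=\mu_2-\mu_1$, the cumulants of $Y$ satisfy

$$\kappa_3(Y)=p_1p_2(p_1-p_2)d^3,\qquad\kappa_5(Y)=(1-12p_1p_2)d^2\kappa_3(Y).$$

The same formulas apply to $Z$, so $|\kappa_3(Z)|=\rho s^3$. Along a subsequence, one of three cases occurs.

*Case 1: both locations stay bounded.* Take $y=0$ in (4.13), with $\chi(x)=x^j$ on a large interval. The moments of $Z-Y$ of orders $1,3,5$ are then $o(\rho)$. Each monomial in the expression of an odd cumulant contains an odd moment. Hence $\kappa_j(Y)-\kappa_j(Z)=o(\rho)$ for $j=1,3,5$, and

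$$\frac{\kappa_3(Y)}{\kappa_3(Z)}\to1,\qquad\frac{\kappa_5(Y)}{\kappa_3(Y)}-\frac{\kappa_5(Z)}{\kappa_3(Z)}\to0.\tag{4.14}$$

Put $a=(p_1-p_2)^2d^2$ and $b=p_1p_2d^2$. Then $\kappa_5(Y)/\kappa_3(Y)=a-8b$ and $\kappa_3(Y)^2=ab^2$. The map $(a,b)\mapsto(a-8b,ab^2)$ is injective on $[0,\infty)^2$, because $ab^2$ strictly increases along each line on which $a-8b$ is constant. By compactness, the pairs $(a,b)$ belonging to $Y$ and $Z$ differ by $o(1)$.

Since $d^2=a+4b$, we get $d\to s$ and $|p_1-p_2|-|p_1^0-p_2^0|\to0$. The signs of $p_1-p_2$ and $p_1^0-p_2^0$ eventually agree, by (4.14). Thus $p_1-p_1^0\to0$, and comparing the means gives $\theta-\theta^0\to0$.

*Case 2: $|\mu_1+\mu_2|\to\infty$.* We may assume that each location is bounded or diverges. If $\mu_b$ diverges, so does its distance from every atom of $Z-Y$. Take $y=\mu_b$ in (4.13), with $\chi\ge0$ equal to one on a large interval. This gives $p_b=o(\rho)$, so exactly one location diverges.

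Moving that location onto the other changes $T_\theta$ uniformly by $o(\rho)$. We are then in Case 1 with a constant $Y$, which contradicts (4.14).

*Case 3: $\mu_2\to\infty$ and $\mu_1+\mu_2$ stays bounded.* Take $y=\mu_2$, with $\chi(x)=x^j$ on a large interval. Then

$$p_1E(Z-\mu_1-\mu_2)^j-p_2E(-Z)^j=o(\rho),\qquad j=0,1,2,3.$$

For $j=0$, this gives $p_1,p_2=1/2+o(\rho)$. The first three moments of $Z-\mu_1-\mu_2$ and $-Z$ therefore differ by $o(\rho)$, and so do their third cumulants. Hence $2\kappa_3(Z)=o(\rho)$, a contradiction. □

*Proof of Theorem 3.1.* Write $\theta-\theta^0=(r,h_1,h_2)^T$ and set

$$z=B_p(\theta-\theta^0)=\big(r,\ p^2h_1+q^2h_2,\ pq(h_1+h_2)\big)^T,\qquad\zeta=(\gamma_s,-\gamma_0',-\gamma_s')^T.$$

The inverse transformation is $r=z_1$ together with

$$h_1=\frac{pz_2-qz_3}{p(p-q)},\qquad h_2=\frac{pz_3-qz_2}{q(p-q)},\qquad h_2-h_1=\frac{(p^2+q^2)z_3-2pqz_2}{pq(p-q)}.\tag{4.15}$$

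*Uniform linearization.* By (4.2),

$$S(\theta)=r\{q\gamma_{s-h_1}+p\gamma_{s+h_2}-p\gamma_{h_1}+q\gamma_{h_2}\}-\{p^2\gamma_{h_1}+q^2\gamma_{h_2}\}-pq\{\gamma_{s+h_2}-\gamma_{s-h_1}\}.$$

The following remainders are in $L^1\cap L^2$ and are uniform in $p$ as $h\to0$. By continuous differentiability of $c\mapsto\gamma_c$, the first term is $z_1\gamma_s+o(|z_1|)$ and the last is $-z_3\gamma_s'+o(|z_3|)$. If $p\le q$, the middle bracket equals

$$p^2(\gamma_{h_1}-\gamma_{-h_2})+(q^2-p^2)\gamma_{h_2}=z_2\gamma_0'+o\big(p^2|h_1+h_2|+(q^2-p^2)|h_2|\big).$$

Here $p^2|h_1+h_2|\le|z_3|$ and $(q^2-p^2)|h_2|\le|z_2|+|z_3|$. If $p>q$, exchange the two indices. Thus (4.11) holds uniformly in $p$. In particular $\dot S=B_p^T\zeta$, so the coordinates of $\zeta$ are linearly independent.

*The covariance matrix.* Let $A=\int\zeta\zeta^T$, and let $\Omega(p)$ be the covariance of $A^{-1}\psi_\zeta(X_1)$, with $\psi_\zeta$ as in (4.12). It is continuous on $[0,1]$.

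We claim that $\Omega(p)$ is positive definite for all $p\in[0,1]$. If $v^T\psi_\zeta(X_1)=0$ almost surely, continuity and full support give $v^T\psi_\zeta\equiv0$. Differentiating gives $py(\cdot-\mu_1^0)+qy(\cdot-\mu_2^0)=0$ for $y=v^T\zeta$. The zeros of $M_{\theta^0}$ are isolated, so taking Fourier transforms gives $y=0$, and hence $v=0$.

The eigenvalues of $\Omega(p)$ are therefore bounded away from zero and infinity. Since

$$\Sigma(p)=B_p^{-1}\Omega(p)(B_p^{-1})^T,\tag{4.16}$$

the stated orders of the variances follow from (4.15).

*Sufficiency.* Assume that $\sqrt n\rho(p_n)\to\infty$. By (4.1), $E\mathbb D_n^2(\theta_n^0)\le2(E|\varepsilon_1|+s)/n$. Inequality (4.9) then gives

$$\|T_{\widehat\theta_n}\|_I=O_p(n^{-1/2})=o_p(\rho(p_n)),$$

and Lemma 4.4 yields $\widehat\theta_n-\theta_n^0\to_p0$.

Take $B_n=B_{p_n}$ in Lemma 4.3. By (4.15), $\bar\theta_n-\theta_n^0=O_p(1/(\sqrt n\rho(p_n)))=o_p(1)$. Its first coordinate is $O_p(n^{-1/2})=o_p(\min(p_n,1-p_n))$, so $P(\bar\theta_n\in\Theta)\to1$. The lemma and Lindeberg's theorem for bounded summands give

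$$\sqrt n\,\Omega(p_n)^{-1/2}B_{p_n}(\widehat\theta_n-\theta_n^0)\to_d\mathcal N(0,\mathrm{Id}).$$

By (4.16), $\Sigma(p_n)^{-1/2}$ is an orthogonal matrix times $\Omega(p_n)^{-1/2}B_{p_n}$. The orthogonal group is compact and preserves the limit law, so the claimed convergence follows.

*Necessity.* Let $w=(0,-1,1)^T$ and $\sigma_n^2=w^T\Sigma(p_n)w$. By (4.15) and (4.16), $\sigma_n\ge c/\rho(p_n)$. If the normal approximation holds, then

$$\sqrt n\,(\widehat\mu_{2,n}-\widehat\mu_{1,n}-s)/\sigma_n\to_d\mathcal N(0,1).$$

The fitted locations are ordered, so the left side is at least $-c^{-1}s\sqrt n\rho(p_n)$. A standard Gaussian variable is not bounded below. Hence $\sqrt n\rho(p_n)$ has no bounded subsequence. □
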